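# A Phase Transition for Maximum Entropy Densities Estimated from Heavy-Tailed Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Maximum entropy (maxent) densities are often fitted to sample moments of returns and incomes, although the population moments may be infinite or may fail to identify the distribution. This paper studies what such a fit converges to. We take $n$ independent observations from a density $f$ on the line, with $\int f\log_+f<\infty$ and a finite logarithmic moment, and match an even number $m=o(n)$ of sample moments. The fit is $L^1$ consistent if an explicit function of these moments tends to zero in probability. Unless $\log f$ is entire, this condition is also necessary. For tails $f(x)\sim c_0|x|^{-1-\alpha}$ there is a phase transition at $m\asymp n^{1/(1+\alpha)}$. Above it the fit is consistent. At the transition it converges to the maxent density among those whose characteristic function agrees with that of $f$ on an explicit bounded interval. Below it we identify the limit when $\alpha>2$. For $2<\alpha\le4$ that limit is normal, even if $m\to\infty$.

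**Keywords** Entropy maximization, Sample moments, Heavy tails, Christoffel function, Phase transition

**JEL Classification** C13, C14, C46

## 1. INTRODUCTION

The maximum entropy (maxent) method turns a list of moments into a density. In applications the moments come from a sample, and one must decide how many of them to impose. This paper gives an asymptotic answer for data on the whole real line, including data whose population moments do not exist.

Zellner and Highfield (1988), Ormoneit and White (1999) and Wu (2003) developed algorithms for the maxent density, and Wu applied it to incomes. Kim and Lee (2012) proposed a simulation method aimed at extreme and numerous moment conditions, and used it to fit ten sample moments of daily KOSPI 200 returns. Their convergence theory holds the moments fixed. However, daily returns typically have a tail index between two and five (Cont, 2001), so most of ten such moments have no population counterpart. For lognormal incomes all moments are finite, but they do not determine the distribution.

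Existing theory does not say what is being estimated in these cases. Crain (1974) and Barron and Sheu (1991) work on a bounded interval. The latter paper, which is the closest to ours, obtains convergence rates for smooth log-densities when the number $m$ of power moments and the sample size $n$ satisfy $m^3/n\to0$. Borwein and Lewis (1991), Frontini and Tagliani (1997) and Novi Inverardi and Tagliani (2024) let the number of exact population moments grow. Other work changes the moment functions (Zabolotnii, 2026). The usual division of the error into approximation and estimation errors fails under power tails, because every maxent density of high degree has infinite Kullback–Leibler distance from the truth.

We assume independent observations from a density $f$ with $\int f\log_+f<\infty$ and a finite logarithmic moment. For even $m=o(n)$ we prove the following.

(1) The estimator is $L^1$ consistent if a statistic $\Lambda(\mathrm i)$, computed from the Hankel matrix of sample moments, tends to zero in probability. The converse holds unless $\log f$ is entire (Theorem 5). This yields a consistent data-driven choice of $m$.

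(2) Suppose that both tails are comparable to one regularly decreasing function satisfying Krein's condition. Then the criterion is equivalent to $m/a_n\to\infty$, where $a_n$ is the point at which that function equals $1/n$. A one-sided version covers Pareto and lognormal laws (Theorem 7).

(3) Suppose that $f(x)\sim c_0|x|^{-1-\alpha}$. If $m/n^{1/(1+\alpha)}$ has a finite positive limit, the moment conditions turn into conditions on the characteristic function over an interval $[-\tau,\tau]$, and we compute $\tau$. If the limit is zero and $\alpha>2$, all moments of order at least $\alpha$ lose their effect (Theorem 9).

Thus sample moments can recover a distribution that its population moments cannot, but only if there are enough of them. The criterion in (1) is an empirical form of Hamburger's determinacy test (Akhiezer, 1965). The value of $\tau$ comes from the constrained equilibrium problem of Rakhmanov (1996). The main obstacle is that the fit may place very high spikes at individual observations. Proposition 3 shows that these spikes contribute almost no more to the log-likelihood than to the negative entropy.

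Section 2 establishes the general criterion. Section 3 derives the threshold and the limits at and below it. Section 4 gives examples, and Section 5 concludes.

## 2. THE MAX-ENT DENSITY OF A SAMPLE

Let $X_1,\dots,X_n$ be independent with law $P$ and density $f$. Let $P_n$ be their empirical measure, and write $P_nh=\int h\,dP_n$ and $t_\pm=\max(\pm t,0)$. The imaginary unit is $\mathrm i$, and $C,c$ denote positive constants that may change. Throughout, $m=2k$ and $2\le m\le n$. The estimator $\hat f$ solves

$$\max_h\ -\int_{\mathbb R}h\log h\quad\text{subject to}\quad\int x^jh(x)\,dx=P_nx^j,\quad j=0,\dots,m.\tag{1}$$

A maxent problem on the line need not have a solution (Junk, 2000), but this difficulty has probability zero here.

**Proposition 1.** *Almost surely, (1) has a unique solution $\hat f=e^u$, where $u$ is a polynomial of degree at most $m$.*

*Proof.* The function $u\mapsto P_nu-\int e^u$ is concave and upper semicontinuous on these polynomials. A direction of recession $v$ must satisfy $v\le0$ and $P_nv\ge0$. It then has $n$ double zeros, so $v=0$. Hence a maximizer $u$ exists. If $\deg u=m$, the first order conditions are the constraints in (1), and Gibbs' inequality gives the result.

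Otherwise $\deg u\le m-2$. Differentiating in the directions $q-x^m$ with $\deg q<m$ shows that $e^u$ matches the moments up to order $m-1$. The first $m-1$ sample moments then lie in a fixed finite union of smooth images of sets of dimension at most $m-2$. Their joint law is absolutely continuous, because the map from the sample to these moments has full rank almost everywhere. So this case has probability zero. □

The empirical Christoffel function is

$$\Lambda(z)=\min\{P_n|p|^2:\ p\in\mathbb C[x],\ \deg p\le k,\ p(z)=1\}=\frac1{\mathbf v^*\mathbf H^{-1}\mathbf v},$$

where $\mathbf v=(1,z,\dots,z^k)'$ and $\mathbf H=(P_nx^{j+l})_{j,l=0}^k$. Lasserre and Pauwels (2019) study its statistical use for compactly supported laws.

For a finite signed measure $\omega$ put $\mathcal C\omega(z)=\int(x-z)^{-1}d\omega(x)$. We identify densities with measures. If $\sigma$ annihilates the polynomials of degree at most $m$, then integrating $(q(x)-q(z))/(x-z)$ gives

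$$q\,\mathcal C\sigma=\mathcal C(q\sigma),\qquad\deg q\le m.\tag{2}$$

Taking $q=p^2$, we see that every probability measure $\nu$ with the first $m$ sample moments satisfies

$$|\mathcal C(P_n-\nu)(z)|\le2\Lambda(z)/\operatorname{Im}z,\qquad\operatorname{Im}z>0.\tag{3}$$

We also use the elementary bound

$$|\mathcal C\omega(z)-\mathcal C\omega(\mathrm i)|\le\frac{C_R}{\min\{1,\operatorname{dist}(z,\operatorname{supp}\omega)\}}\int\frac{d|\omega|}{1+x^2},\qquad|z|\le R.\tag{4}$$

For positive $\omega$ the last integral equals $\operatorname{Im}\mathcal C\omega(\mathrm i)$.

The next result is a variant of classical arguments of Levinson and Matsaev (see Levin, 1996).

**Proposition 2.** *Let $v$ be entire and real on $\mathbb R$, and let $F$ be holomorphic in the upper half-plane. Suppose that $\max(1,|v|)|F|\le H/\operatorname{Im}z$ there for $|z|\le4y$. Then, with absolute constants,*

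$$y|F(\mathrm iy)|\le CH\Big(\max_{|z|\le y}|v|\Big)^{-c}.$$

*Proof.* We may take $y=H=1$ and $F(\mathrm i)\ne0$. Put $N=1-\log|F(\mathrm i)|\ge1$ and $g=\log_+|v|$. Let $0<\eta\le1$. On $\{|z|<4,\ \operatorname{Im}z>\eta/2\}$, the superharmonic function $\log(2/\eta)-\log|F|$ dominates $g$, and hence dominates its least harmonic majorant. A Harnack chain of $O(\log(2/\eta))$ discs, together with symmetry, gives

$$g(z)\le CN\eta^{-a}\qquad(|z|\le3,\ |\operatorname{Im}z|\ge\eta)$$

for an absolute $a$.

Let $M(r)=\max_{|z|\le r}g$. Poisson's inequality gives $M(r)\le C(R-r)^{-1}(N\eta^{-a}+\eta M(R))$ for $1\le r<R\le3$. Take $r_j=3-2^{1-j}$, and let $\eta$ be a small multiple of $2^{-j}$. Then

$$M(r_j)\le2^{-a-2}M(r_{j+1})+CN2^{j(a+1)}.$$

Iteration yields $M(1)\le CN$, which is the assertion. □

We now control the spikes. Define $d_j=\min\{1,\tfrac n4\min_{l\ne j}|X_j-X_l|\}$.

**Proposition 3.** *Let the observations be distinct, and let $\hat f=e^u$ be as in Proposition 1. For $K\ge1$ put $S=\{j:u(X_j)>K\}$, $s=|S|/n$ and $L=K+\int u_-\hat f$. Then, with $C$ absolute,*

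$$P_n(u-K)_+-\int(u-K)_+\hat f\le\frac Cn\sum_{j\in S}\log\frac1{d_j}+Cs\log\frac{2L}s.\tag{5}$$

*Proof.* We may assume that $S$ is nonempty. Put $x_j=nX_j$ and rename $u(x/n)$ as $u(x)$. The measures $\mu=\sum\delta_{x_j}$ and $\rho=e^udx$ have mass $n$. Let $\sigma=\mu-\rho$ and $F=\mathcal C\sigma$. The intervals $I_j=[x_j-d_j,x_j+d_j]$ are disjoint, and $|x_j-x_l|\ge4\max(d_j,d_l)$ for $l\neq j$.

*Step 1: matching.* For $j\in S$ put $T_j=u(x_j)$ and

$$b_j=\min_\nu\Big\{T_j(1-\|\nu\|)+\int\Big[(T_j-u)_++T_j\frac{|x-x_j|}{d_j}\Big]d\nu\Big\}.$$

The minimum is over $0\le\nu\le\rho|_{I_j}$ with mass $\|\nu\|\le1$. It is attained at some $\nu_j$ by weak compactness, and $b_j\le T_j$. Let $B=\sum_Sb_j$. Since $T_j-K\le b_j+\int(u-K)_+d\nu_j$, the left side of (5) is at most $B/n$.

Put $\pi_j=\|\nu_j\|\delta_{x_j}-\nu_j$ and $\rho'=\rho-\sum_S\nu_j$, and define

$$\zeta=u\sigma-\sum_ST_j\pi_j=\sum_{j\notin S}u(x_j)\delta_{x_j}+\sum_S\big[T_j(1-\|\nu_j\|)\delta_{x_j}+(T_j-u)\nu_j\big]-u\rho'.$$

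Split each term on the right into positive and negative parts, and collect them as $\zeta=\zeta_+-\zeta_-$. Since $\zeta(\mathbb R)=0$, we have $\|\zeta_-\|=\|\zeta_+\|\le nL+B$. Define

$$\beta_j=\sum_{l\in S\setminus\{j\}}\frac{b_ld_l}{(x_j-x_l)^2},\qquad H_j=2+\frac1{d_j}+\beta_j+\sum_{\omega\in\{\mu,\rho,\zeta_+,\zeta_-\}}|\mathcal C\omega(x_j+\mathrm i)|.$$

*Step 2: we show that $b_j\le C\log H_j$.* Translate so that $x_j=0$, and write $T=T_j$, $H=H_j$. We may assume $T>C_0\log H$ for a large absolute $C_0$. Then $r_1=e^{-T/2}\le d_j$. Let $|z|\le r_2=e^{-2T/3}$ with $\operatorname{Im}z>0$. By (2),

$$(u-T)F=\mathcal C\zeta+\sum_{l\in S\setminus\{j\}}T_l\,\mathcal C\pi_l-T\,\mathcal C(\sigma-\pi_j).$$

By (4), both $F$ and $\mathcal C\zeta$ are bounded by $CH/\operatorname{Im}z$. The middle sum is bounded by $4\beta_j$.

For the last term, first restrict $T(\sigma-\pi_j)$ to $[-r_1,r_1]$. Separating $u\le T/4$ from $u>T/4$, we bound its total variation by

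$$T(1-\|\nu_j\|)+T\rho'[-r_1,r_1]\le\zeta_+\{0\}+2Tr_1e^{T/4}+4\zeta_-[-1,1]\le CH.$$

By (4), the rest of this measure contributes at most $CTH/r_1\le CH/r_2$. Therefore

$$\max(1,|u-T|)\,|F|\le CH/\operatorname{Im}z.$$

Put $w=6He^{-T}$. Since $\rho[-1,1]\le2H$, we must have $|u-T|\ge1$ somewhere on $[0,w]$. Schwarz's lemma then gives $\max_{|z|\le y}|u-T|\ge y/w$ for $y\ge w$. By Proposition 2,

$$y|F(\mathrm iy)|\le CH(w/y)^c\qquad(0<y\le r_2/4),$$

where we take $c\le1$; the case $y<w$ is trivial. On the other hand, for $r\le1$,

$$y\operatorname{Im}F(\mathrm iy)\ge1-\int\frac{y^2\,d\rho}{x^2+y^2}\ge1-\rho[-r,r]-2Hy^2/r^2.$$

Choosing $r=e^{t-T}$ and $y=e^{t/2-T}$ gives

$$\rho[-e^{t-T},e^{t-T}]\ge1-CH^2e^{-ct},\qquad0\le t\le T/2.$$

Let $\nu$ be the restriction of $\rho$ to the largest interval $[-r,r]$ with $r\le r_1$ and mass at most one. Then $1-\|\nu\|\le CH^2e^{-cT/2}$. For every $t\ge0$,

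$$\nu\{u<T-2t\}\le2e^{t-T}e^{T-2t}+\nu\{|x|>e^{t-T}\}\le CH^2e^{-ct}.$$

Since $\|\nu\|\le1$, integration gives $\int(T-u)_+d\nu\le C\log H$. The other two terms in the definition of $b_j$ total at most $CTH^2e^{-cT/2}+THe^{-T/2}\le C$. This proves the claim.

*Step 3: summation.* By disjointness, $\sum_{j\ne l}d_j(x_j-x_l)^{-2}\le C/d_l$. Hence $\sum_Sd_j\beta_j\le CB$.

For positive $\omega$ we have $|(\mathcal C\omega)'|\le|\mathcal C\omega|$ on the line $\operatorname{Im}z=1$. So $|\mathcal C\omega(x+\mathrm i)|$ varies by a bounded factor on $I_j$. Kolmogorov's weak type inequality (Garnett, 1981, Chapter III) gives

$$\int_A|\mathcal C\omega(x+\mathrm i)|^{1/2}dx\le C\sqrt{|A|\,\|\omega\|}.$$

Taking $A=\bigcup_SI_j$, and using Cauchy–Schwarz for the $\beta_j$, we obtain $\sum_Sd_jH_j^{1/2}\le C\sqrt{|S|(nL+B)}$. Step 2 and Jensen's inequality now give

$$\frac Bn\le\frac Cn\sum_S\log\frac1{d_j}+Cs\log\frac{C(L+B/n)}s.$$

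Finally, $\log(1+x)\le\log D+x/D$ for $D\ge1$. A large $D$ lets us absorb the term $B/n$ on the right. □

**Assumption A.** $\int f\log_+f<\infty$ and $\int f(x)\log(1+x^2)\,dx<\infty$.

Suppose that Assumption A holds and $m/n\xrightarrow{p}0$. Then the following hold in probability.

(R1) $P_n\log(1+x^2)\to P\log(1+x^2)$, and $\sup_A|P_n(A)-P(A)|\to0$, where $A$ ranges over unions of at most $m$ intervals.

(R2) $n^{-1}\sum_j\Psi(\log(1/d_j))$ is bounded, for a fixed increasing $\Psi\ge0$ with $\Psi(t)/t\to\infty$.

For nonrandom $m$, the Vapnik–Chervonenkis inequality bounds the expected supremum in (R1) by $C\sqrt{m/n}$ (Devroye and Lugosi, 2001). Monotonicity in $m$ covers random $m$.

For (R2), let $Mf$ be the Hardy–Littlewood maximal function. Then $\Pr(d_1<e^{-t}\mid X_1)\le8e^{-t}Mf(X_1)$. Moreover,

$$f\log_+Mf\le2f\log_+f+\sqrt{Mf}\,\log_+Mf,$$

which is integrable by the weak type bound for $M$. Thus $\log(1/d_1)$ is stochastically dominated by a fixed integrable variable. The de la Vallée-Poussin lemma supplies $\Psi$.

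We shall repeatedly reduce to deterministic sequences. Suppose that a conclusion fails with probability at least $\varepsilon$ for infinitely many $n$. Then we can select samples on which it fails and along which finitely many given limits or bounds in probability hold in the ordinary sense. Call a sequence of samples *regular* if Proposition 1, (R1) and (R2) hold along it.

**Proposition 4.** *Under Assumption A, suppose that along a regular sequence either $\int x^2\hat f$ is bounded or*

$$\lim_{Y\to\infty}\limsup_n\int_Y^\infty\Lambda(\mathrm iy)\frac{dy}y=0.\tag{6}$$

*Then the densities $\hat f$ are tight, $u_-$ is uniformly integrable under $\hat f$, $P_nu_-$ is bounded, and*

$$\limsup_{K\to\infty}\limsup_n\Big[\int\min(u,K)\hat f-P_n\min(u,K)\Big]\le0.\tag{7}$$

*Proof.* With $\sigma=P_n-\hat f$ we have

$$\int\log(1+x^2/Y^2)\,d\sigma=-2\int_Y^\infty\operatorname{Im}\mathcal C\sigma(\mathrm iy)\,dy.$$

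By (3) and (R1), either hypothesis therefore makes $\log(1+x^2)$ uniformly integrable under $\hat f$. This gives tightness. On $\{u<-K\}$, either $u_-\le4\log(1+x^2)$ or $u_-e^u\le e^{u/2}\le e^{-K/4}/(1+x^2)$. So $u_-$ is uniformly integrable too.

The set $\{u>K\}$ has length at most $e^{-K}$. By (R1), the fraction $s$ in Proposition 3 satisfies

$$\limsup_ns\le e^{-K/2}+P\{f>e^{K/2}\}=o(1/K).$$

By (R2), the right side of (5) tends to zero as $n\to\infty$ and then $K\to\infty$. Since $P_nu=\int u\hat f$, this is (7). Finally, $P_nu_-\le K-P_n\min(u,K)$, which is now bounded. □

**Theorem 5.** *Let Assumption A hold, and let $m$, which may depend on the data, satisfy $m/n\xrightarrow{p}0$. Then*

$$\Lambda(\mathrm i)\xrightarrow{p}0\quad\Longrightarrow\quad\int|\hat f-f|\xrightarrow{p}0.$$

*The converse holds unless $f=e^q$ almost everywhere for an entire function $q$.*

*Proof.* Let $p$ be the extremal polynomial, normalized by $P_n|p|^2=1$ and $p(\mathrm i)=\Lambda(\mathrm i)^{-1/2}$. It has $k$ zeros, all in the open lower half-plane, and the density

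$$\mu(x)=\frac1{\pi(1+x^2)|p(x)|^2}$$

has the same moments as $P_n$ up to order $m$. These facts are Szegő's theorem on zeros and the Bernstein–Szegő approximation (Simon, 2005, Section 1.7), applied to the image of $(1+x^2)^kP_n$ under $x\mapsto(x-\mathrm i)/(x+\mathrm i)$.

*Sufficiency.* Take a regular sequence with $\Lambda(\mathrm i)\to0$. Write the zeros as $z_j=a_j-\mathrm ib_j$. The function

$$y\frac d{dy}\log|p(\mathrm iy)|=\sum_j\frac{y(y+b_j)}{a_j^2+(y+b_j)^2}$$

is nondecreasing. If $\beta$ is its value at $y=1$, then $\Lambda(\mathrm iy)\le\Lambda(\mathrm i)y^{-2\beta}$ for $y\ge1$. By (3) and the continuity theorem for Cauchy transforms, both $\hat f$ and $\mu$ converge weakly to $f$.

Suppose that $\beta\to0$ along a subsequence. Since $\sum|\mathrm i-z_j|^{-2}\le\beta$, we have $(p'/p)'\to0$ locally uniformly. Also $\operatorname{Im}(p'/p)(\mathrm i)=-\beta$. Hence $|p(x)|^{-2}=\Lambda(\mathrm i)e^{t_nx+o(1)}$ locally uniformly on $\mathbb R$, for some real $t_n$. For fixed $A$, the bound $\int\mu\le1$ forces $\Lambda(\mathrm i)e^{2A|t_n|}\le C_A$. Then $\mu[-A,A]\le C_A\Lambda(\mathrm i)^{1/2}\to0$, contradicting weak convergence. Thus $\beta$ is bounded away from zero, and (6) holds.

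Let $g_n$ and $g$ be $u$ and $\log f$ truncated to $[-K,K]$. By (R1), $(P_n-P)g_n\to0$. Proposition 4 therefore gives $\limsup_n\int g_n(\hat f-f)\le\varepsilon_K$, where $\varepsilon_K\to0$.

By Lusin's theorem, choose a continuous $g^*$ with $|g^*|\le K$ that equals $g$ outside a set $D$ of arbitrarily small length. Weak convergence gives

$$\limsup_n\int(g_n-g^*)(\hat f-f)\le\varepsilon_K.$$

The integrand is at least $-2K(e^K+f)$ on $D$, and is nonnegative off $D$. For $0<\theta<1$, it is at least $\theta^2f$ at points off $D$ where $|\log f|\le K-1$ and $\hat f\le(1-\theta)f$. Let $|D|\to0$ and then $K\to\infty$. We find that $P\{\hat f\le(1-\theta)f\}\to0$ for every $\theta$. Hence $\int|\hat f-f|=2\int(f-\hat f)_+\to0$.

*Necessity.* Take a sequence with $\Lambda(\mathrm i)\ge c$ and with $\hat f\to f$ in $L^1$ and almost everywhere. We first bound $\mu$.

The Poisson integral at $\mathrm i$ of $\log|p|$ is $\log p(\mathrm i)\le C$, and that of $(\log|p|)_-\le|p|^{-2}$ is at most one. Comparing Poisson kernels gives $\log|p(x+\mathrm i)|\le C(1+x^2)$. The location of the zeros gives $|p(x+\mathrm iy)|\le|p(x+\mathrm i)|$ for $|y|\le1$.

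Put $Q(z)=(z+\mathrm i)p(z)$. By Cauchy's estimate, $|Q'|\le D_x=e^{C(1+x^2)}$ on $[x,x+1]$. Therefore

$$1\ge\int_x^{x+1}\frac{dt}{\pi|Q(t)|^2}\ge\frac1{\pi|Q(x)|(|Q(x)|+D_x)},$$

and so $\log\mu(x)\le C(1+x^2)$.

Consider $\mu\pm\operatorname{Re}(\pi Q^2)^{-1}$. These functions lie between $0$ and $2\mu$. By residues, they have the same moments as $\mu$ up to order $m$, and their Cauchy transforms at $\mathrm i$ differ by $\Lambda(\mathrm i)/2$ in modulus. For one of them, say $\tilde\mu$, the function $F=\mathcal C(\tilde\mu-\hat f)$ satisfies $|F(\mathrm i)|\ge c/4$. Along a subsequence $F$ converges locally uniformly to a nonzero limit.

Let $\zeta=u(\tilde\mu-\hat f)$ and $N=1+|u(\mathrm i)|$. By Young's inequality, the positive part of $\zeta$ has density at most

$$u_+\tilde\mu+u_-e^u\le\tilde\mu\log_+\tilde\mu+e^u+1.$$

Its integral against $(1+x^2)^{-1}$ is therefore bounded. Since $\mathcal C\zeta=uF$ by (2), it follows that $\int(1+x^2)^{-1}d|\zeta|\le CN$. By (4), $|uF|/N\le C_R/\operatorname{Im}z$ for $|z|\le R$.

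Apply Proposition 2 at arbitrarily large points $\mathrm iy$ where the limit of $F$ is nonzero. This shows that $u/N$ is locally bounded in $\mathbb C$. If $N\to\infty$ along a subsequence, then $u/N$ has a nonzero entire limit along a further one. In that case $|u|\to\infty$ almost everywhere on $\mathbb R$, contradicting $e^u\to f$. So $N$ is bounded, and $u$ has an entire subsequential limit $q$ with $f=e^q$. □

## 3. A THRESHOLD FOR THE NUMBER OF MOMENT CONDITIONS

In this section $m$ is nonrandom.

**Assumption B.** For large $|x|$, the ratio $f(x)/\varphi(|x|)$ lies between two positive constants. Here $\varphi>0$ is continuous, $x^{1+\kappa}\varphi(x)$ is eventually nonincreasing for some $\kappa>0$, and Krein's condition $\int^\infty x^{-2}\log(1/\varphi(x))\,dx<\infty$ holds.

For large $n$ define $a_n$ as the large solution of $\varphi(a_n)=1/n$. Let $A_j=\{2^j\le|x|\le2^{j+1}\}$ for $j\ge j_0$, where $j_0\ge3$ is large and fixed. Put $w_j=c2^j\varphi(2^{j+1})$, with $c$ so small that $f\ge w_j/|A_j|$ on $A_j$. If $m=O(a_n)$, the following holds with a constant $C$ that is bounded in probability.

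(R3) Whenever $2^{j+1}\le a_n$ and $B\subset A_j$ is a union of at most $2m$ intervals,

$$|B|/|A_j|\le P_n(B)/w_j+C(2^j/a_n)^{\kappa/4}.$$

Indeed, the sample contains a binomial$(n,w_j)$ subsample of independent uniform points on $A_j$. Put $\xi_j=\sup_B(|B|/|A_j|-P_n(B)/w_j)$. The Vapnik–Chervonenkis inequality for this subsample gives

$$\mathbb E\xi_j\le C\sqrt{m/(nw_j)}\le C(2^j/a_n)^{\kappa/2}.$$

Thus $\sum_j\xi_j(a_n/2^j)^{\kappa/4}$ has bounded expectation.

**Proposition 6.** *Let Assumption B hold and $m=O(a_n)$. Along a sequence satisfying (R3), let $v$ be real polynomials of degree at most $m$ with $P_nv_-$ bounded. Suppose that either $v\le0$ or $\int e^v=1$. Then these polynomials are locally bounded in $\mathbb C$.*

*Proof.* Let $L\ge1$ bound $P_nv_-$. Put $t_j=4^jL/w_j$ and $B_j=\{x\in A_j:|v|>t_j\}$. Apply (R3) to $\{v<-t_j\}\cap A_j$, and note that $\{v>t_j\}$ has length at most $e^{-t_j}$. This gives

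$$|B_j|/|A_j|\le2\cdot4^{-j}+C(2^j/a_n)^{\kappa/4}.$$

Fix $0<\delta<1/8$. Choose $j_1$ with $c_\delta a_n\le2^{j_1}\le a_n$ so that the second terms, summed over $j<j_1$, total at most $\delta$.

For $j_0<j\le j_1$, let $E_j$ be $\bigcup_{j_0\le l<j}(A_l\setminus B_l)$ with isolated points removed. Let $g_j$ be the Green function of $\mathbb C\setminus E_j$ with pole at infinity, extended by zero on $E_j$. If $E_j$ has convex hull $[a,b]$ and gaps $(a'_l,b'_l)$, the classical formula (Widom, 1969) is

$$|\nabla g_j(z)|^2=\frac1{|z-a||z-b|}\prod_l\frac{|z-c_l|^2}{|z-a'_l||z-b'_l|},\qquad c_l\in(a'_l,b'_l).$$

The logarithm of the product is at most the integral of $|t-z|^{-1}$ over the gaps. At $z=\mathrm iy$ this integral is at most $2\delta+C/y$. Also $|a|,b\ge2^j-|B_{j-1}|$. Hence, with $C$ independent of $\delta$,

$$|\nabla g_j(\mathrm iy)|\le2^{-j}\exp\{C(\delta+4^{-j}+1/y)\},\qquad y\ge1.\tag{8}$$

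As a logarithmic potential of a measure on $\mathbb R$, $g_j(x+\mathrm iy)$ increases with $|y|$. Poisson's formula and Harnack's inequality give

$$g_j(2\mathrm i)-g_j(\mathrm i)=\int\frac{g_j(x+\mathrm i)-g_j(x)}{\pi(1+x^2)}dx\ge\int_{E_{j_0+1}}\frac{g_j(x+\mathrm i)}{\pi(1+x^2)}dx\ge c\,g_j(\mathrm i).$$

Monotonicity and Harnack's inequality also give $g_j(z)\le Cg_j(\mathrm i(1+|z|))$. Together with (8), these estimates yield

$$g_j(z)\le C2^{-j}(1+|z|).\tag{9}$$

Comparison with the interval $[-2^j,2^j]$ shows that $g_j\ge1$ for $|z|\ge2^{j+1}$. Therefore

$$\log|v|\le C+m\,g_{j_1}+\sum_{l=j_0+2}^{j_1-1}g_{l-1}\log t_l$$

on $E_{j_1}$. The difference of the two sides is subharmonic off $E_{j_1}$ and bounded above at infinity, so the inequality holds everywhere. Krein's condition gives $\sum2^{-l}\log t_l<\infty$, and $m2^{-j_1}$ is bounded. The result follows from (9). □

**Theorem 7.** *Let Assumption A hold and $m=o(n)$. Suppose either that $f$ satisfies Assumption B, or that $X_1\ge0$ and the density $|x|f(x^2)$ satisfies it. Define $a_n$ from the corresponding $\varphi$. Then*

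$$\Lambda(\mathrm i)\xrightarrow{p}0\quad\Longleftrightarrow\quad m/a_n\to\infty.$$

*Consequently $m/a_n\to\infty$ is sufficient for $L^1$ consistency. It is also necessary unless $\log f$ agrees almost everywhere with an entire function.*

*Proof.* Consider the two-sided case. Suppose that at most $k/4$ observations have $|X_j|>r$. Let $l=\lfloor k/4\rfloor$, and let $\mathsf T_{2l}$ be the Chebyshev polynomial. Then

$$\mathsf T_{2l}(x/r)\prod_{|X_j|>r}(1-x^2/X_j^2)$$

has degree at most $k$, and has modulus at most one at every observation. Hence

$$\Lambda(\mathrm iy)\le|\mathsf T_{2l}(\mathrm iy/r)|^{-2}\le(1+2l^2y^2/r^2)^{-2}.\tag{10}$$

The expected number of observations with $|X_j|>a_n$ is at most $Cna_n\varphi(a_n)=Ca_n$. If $m/a_n\to\infty$, then (10) with $r=a_n$ gives $\Lambda(\mathrm i)\xrightarrow{p}0$.

Conversely, suppose that $m=O(a_n)$ along a subsequence. Write the normalized extremal polynomial as $p_1+\mathrm ip_2$, with $p_1,p_2$ real. Proposition 6, applied to $-p_1^2$ and $-p_2^2$, shows that $1/\Lambda(\mathrm i)$ is bounded in probability along that subsequence.

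In the one-sided case use the polynomial $\mathsf T_{2l}(\sqrt x/a_n)\prod_{X_j>a_n^2}(1-x/X_j)$. Its modulus at $\mathrm i$ is at least $|\mathsf T_{2l}(e^{\mathrm i\pi/4}/a_n)|$, which diverges if $m/a_n\to\infty$. For the converse, consider the sample $\pm\sqrt{X_j}$ with independent fair signs, whose density is $|x|f(x^2)$. Apply Proposition 6, with $2m$ in place of $m$, to $-p_1(x^2)^2$ and $-p_2(x^2)^2$, and evaluate at $e^{\mathrm i\pi/4}$.

The statements on consistency follow from Theorem 5. □

We now identify the limit when there are too few moments.

**Assumption C.** $f(x)\sim c_0|x|^{-1-\alpha}$ as $|x|\to\infty$, where $c_0,\alpha>0$.

Then Assumption B holds with $a_n=(c_0n)^{1/(1+\alpha)}$. If $m/a_n\to\gamma\in(0,\infty)$, put

$$J=\int_0^{\pi/2}\cos^\alpha\theta\,d\theta,\qquad R=\Big(\frac{2\pi}{\alpha\gamma J}\Big)^{1/\alpha},\qquad\tau=\frac{\alpha\gamma}{(1+\alpha)R}.\tag{11}$$

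For $\gamma=0$ put $R=\infty$ and $\tau=0$. Let $G_t(z)=|\operatorname{Im}\arcsin(z/t)|$ be the Green function of the complement of $[-t,t]$, and define

$$V_r(z)=\frac\pi J\int_r^\infty G_t(z)\,t^{-1-\alpha}dt.$$

Since $G_t(z)=t^{-1}|\operatorname{Im}z|(1+O(|z|^2/t^2))$, we have

$$2V_R(z)=\tau|\operatorname{Im}z|(1+o(1))\qquad(z\to0).\tag{12}$$

The next result is an instance of Rakhmanov's (1996) principle for polynomials on discrete sets. Mixtures of equilibrium measures are used in this way by Buyarov and Rakhmanov (1999). We give a direct proof because our nodes are random and unbounded.

**Proposition 8.** *Let Assumption C hold and $m/a_n\to\gamma<\infty$. Then*

$$-a_n^{-1}\log\Lambda(a_nz)\le2V_R(z)+o_p(1)$$

*uniformly on compact subsets of $\mathbb C$. Equality holds uniformly on compact subsets of $\mathbb C\setminus\mathbb R$.*

*Proof.* Fix $0<r<\infty$ and consider the mixture of arcsine densities

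$$\psi_r(s)=\frac1J\int_{\max(r,|s|)}^\infty\frac{t^{-1-\alpha}}{\sqrt{t^2-s^2}}\,dt.$$

It is bounded. It satisfies $\psi_r(s)\le|s|^{-1-\alpha}$, with equality for $|s|\ge r$. Its mass is $\pi r^{-\alpha}/(\alpha J)$, which equals $\gamma/2$ at $r=R$. Its potential $U(z)=\int\log|z-s|\,\psi_r(s)\,ds$ is continuous and equals $U(0)+V_r(z)$.

Discard the observations in a large fixed interval. Independently retain each remaining point $s=X_j/a_n$ with probability $|s|^{1+\alpha}\psi_r(s)$. Call the retained points $s_j$. Their intensity, divided by $a_n$, is at most $C\psi_r$ and converges almost everywhere to $\psi_r$. By Chebyshev's inequality, $a_n^{-1}\sum h(s_j)\xrightarrow{p}\int h\psi_r$ for every continuous $h$ of logarithmic growth.

Put $\Omega(z)=\prod(z-s_j)$. Then $a_n^{-1}\log|\Omega|\xrightarrow{p}U$ locally uniformly off $\mathbb R$. By monotonicity in $|\operatorname{Im}z|$ and continuity of $U$, the moduli of $\Omega(z)$ and of all $\Omega(z)/(z-s_j)$ are at most $\exp\{a_n(U(z)+o_p(1))\}$, locally uniformly in $\mathbb C$. Moreover,

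$$\min_ja_n^{-1}\log|\Omega'(s_j)|\ge U(0)-o_p(1).\tag{13}$$

To see this, truncate $\log|t-s|$ to $[\log\varepsilon,\log(1/\varepsilon)]$. These functions of $s$ are uniformly bounded and Lipschitz, so their normalized sums converge uniformly in $t\in\mathbb R$. The limits are at least $U(0)-o(1)$ as $\varepsilon\to0$, uniformly in $t$.

It remains to bound $Z_j=\sum_{l\ne j}\log_+(\varepsilon/|s_j-s_l|)$. Given $s_j$, independence and the intensity bound give $\mathbb Ee^{Z_j/2}\le e^{C\varepsilon a_n}$. Since $a_n/\log n\to\infty$, a union bound gives $\max_jZ_j\le C\varepsilon a_n$ with probability tending to one. This proves (13).

If $r<R$, then $\deg\Omega>k$ with probability tending to one. A polynomial with $P_n|p|^2=1$ is bounded by $\sqrt n$ on the sample. Lagrange interpolation at the $s_j$ therefore gives $|p(a_nz)|\le\exp\{a_n(V_r(z)+o_p(1))\}$ for all such $p$ of degree at most $k$.

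If $r>R$, then $\deg\Omega\le k$ with probability tending to one. The polynomial $\Omega$ vanishes at every scaled observation outside $[-r,r]$, and is at most $\exp\{a_n(U(0)+o_p(1))\}$ in modulus on that interval. This gives the reverse bound with $V_r$.

Let $r\to R$ in each case. When $R=\infty$, the reverse bound is simply $\Lambda\le1$. □

**Theorem 9.** *Let Assumptions A and C hold, with $m=o(n)$ and $m/(c_0n)^{1/(1+\alpha)}\to\gamma$. Then $\int|\hat f-f^*|\xrightarrow{p}0$ in each of the following cases.*

*(i) If $\gamma=\infty$, then $f^*=f$.*

*(ii) If $0<\gamma<\infty$, then $f^*$ is the unique density of maximum entropy subject to*

$$\int e^{\mathrm itx}f^*(x)\,dx=\int e^{\mathrm itx}f(x)\,dx,\qquad|t|\le\tau,\tag{14}$$

*with $\tau$ given by (11). Its logarithm is entire, of exponential type at most $\tau$.*

*(iii) Let $\gamma=0$, $\alpha>2$ and $m\ge d$, where $d$ is the largest even integer strictly below $\alpha$. Then $f^*$ is the unique maximizer of $\int f\log h$ over densities $h$ whose logarithm is a polynomial of degree at most $d$. For $2<\alpha\le4$, it is the normal density with the mean and variance of $f$.*

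*Proof.* Part (i) follows from Theorem 7. For (ii) and (iii), take a regular sequence that also satisfies (R3), the conclusion of Proposition 8, and $\max|X_j|\le n^{2/\alpha}$. In case (ii) we may require that at most $k/4$ observations exceed $Ca_n$ in modulus, for a large $C$. Then (10) gives (6). In case (iii) we may require that the sample moments up to order $d$ converge to those of $f$. Proposition 4 applies in both cases.

*Step 1: compactness.* By Proposition 6, every subsequence has a further subsequence along which $u$ converges locally uniformly to an entire function $q$. By tightness, $e^q$ is a density and $\hat f\to e^q$ in $L^1$. It suffices to show that $e^q=f^*$.

The bound on $P_nu_-$ gives $\int q_-f<\infty$. Since $q_+\le e^q$ and $f$ is bounded at infinity, $\int|q|f<\infty$. Weak convergence gives $\limsup P_n\min(u,K)\le\int qf$. Uniform integrability of $u_-$ gives $\int\min(u,K)\hat f\to\int\min(q,K)e^q$. Hence, by (7),

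$$-\infty<\int qe^q\le\int qf.\tag{15}$$

*Step 2: growth of $q$.* Since $u$ is bounded on the unit disc, $|u'|\le Cm(2+|x|)^m$ on $[x,x+1]$. Together with $\int e^u=1$, this gives $u(x)\le Cm(1+x^2)$. Thus $Cm(1+x^2)-u=|p|^2$ on $\mathbb R$ for some $p$ of degree at most $k$, and $P_n|p|^2\le n^C$. By Proposition 8,

$$\log|u(z)|\le2a_nV_R(z/a_n)+o(a_n),\qquad|z|\le a_n.$$

Take $\delta$, $j_1$ and the $g_j$ from the proof of Proposition 6, with $v=u$. Let $j_2=j_1-N$, with $N$ large and fixed. On the circle $|z|=2^{j_2+1}$ we have $g_{j_2}\ge1$ and, by (12),

$$2a_nV_R(z/a_n)\le(1+\delta)\tau2^{j_1}G_{2^{j_1}}(z)\le(1+\delta)\tau2^{j_1}g_{j_1}(z).$$

Under Assumption C, $\log t_l\le Cl$. Hence $\log|u|\le C+Cg_{j_0+1}$ on $E_{j_1}$. By the maximum principle,

$$\log|u|\le C+Cg_{j_0+1}+(1+\delta)\tau2^{j_1}g_{j_1}+o(a_n)g_{j_2}$$

inside the circle.

By (9), the last term tends to zero locally. Also $g_{j_0+1}(z)\le C+\log(1+|z|)$, since the capacity of $E_{j_0+1}$ is at least a quarter of its length. If $\tau=0$, it follows that $q$ is a polynomial. If $\tau>0$, then (9) shows that $q$ has exponential type. Using (8) and letting $\delta\to0$, we also obtain

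$$\limsup_{y\to\infty}y^{-1}\log|q(\pm\mathrm iy)|\le\tau.\tag{16}$$

*Step 3: case (iii).* The conditions $\int|q|f<\infty$ and $\int e^q=1$ force $\deg q\le d$. The moments of $e^q$ below order $d$ equal those of $f$, by uniform integrability. Its moment of order $d$ is at most that of $f$, by Fatou's lemma.

Let $e^v$ be any density with $\deg v\le d$. The coefficient of $x^d$ in $v$ is nonpositive. Gibbs' inequality and (15) give

$$\int vf\le\int ve^q\le\int qe^q\le\int qf.$$

The middle inequality is strict unless $v=q$. This proves (iii).

*Step 4: the constraints in case (ii).* Let $F=\mathcal C(P_n-\hat f)$. The function $h_n(z)=\log2-\log|F(z+\mathrm i)|$ is nonnegative and superharmonic in the upper half-plane. In the half-disc of radius $\varepsilon a_n$, the harmonic measure of the arc, seen from a fixed $z$, is

$$(1+o(1))\,\frac{2\operatorname{Im}z}{\pi\varepsilon a_n}\sin\theta\,d\theta.$$

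By (3), Proposition 8 and Fatou's lemma,

$$\liminf_nh_n(z)\ge\frac{2\operatorname{Im}z}{\pi\varepsilon}\int_0^\pi2V_R(\varepsilon e^{\mathrm i\theta})\sin\theta\,d\theta.$$

By (12), the right side tends to $\tau\operatorname{Im}z$ as $\varepsilon\to0$. Thus $|\mathcal C(f-e^q)(z+\mathrm i)|\le2e^{-\tau\operatorname{Im}z}$. Since

$$\mathcal C(f-e^q)(z)=\mathrm i\int_0^\infty e^{\mathrm itz}\Big[\int e^{-\mathrm itx}(f-e^q)\,dx\Big]dt,$$

the Paley–Wiener theorem shows that the bracket vanishes on $[0,\tau]$. By conjugation, $e^q$ satisfies (14).

*Step 5: optimality in case (ii).* An entire function of exponential type that is integrable on $\mathbb R$ is bounded there (Boas, 1954, Section 6.7). Apply this to $q(z)\operatorname{sinc}^N(z-b)$, where $\operatorname{sinc}z=z^{-1}\sin z$, $b\in\{0,\pi/2\}$ and $N\ge1+\alpha$ is an integer. It follows that $q$ grows at most polynomially on $\mathbb R$. By (16) and the Phragmén–Lindelöf principle,

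$$|q(z)|\le C(1+|z|)^Ne^{\tau|\operatorname{Im}z|}.$$

So $q$ has type at most $\tau$, and $q'$ grows at most polynomially on $\mathbb R$. Since $\int e^q=1$, we get $q(x)\le C\log(2+|x|)$.

Let $h$ be any density satisfying (14). By the Paley–Wiener theorem, $h$ and $f$ give the same integral to each entire function of type at most $\tau$ that is integrable on $\mathbb R$. By Tonelli's theorem they also give the same integral to

$$\ell(x)=\int_0^\tau\frac{1-\cos tx}t\,dt.$$

This function is nonnegative, has type $\tau$, and is asymptotic to $\log|x|$. Choose $C$ so that $W=C(1+\ell)-q\ge0$. For a large fixed $N$, the function

$$W_\varepsilon(x)=W((1-\varepsilon)x)\operatorname{sinc}^{2N}\!\big(\varepsilon\tau x/(2N)\big)$$

is integrable and has type at most $\tau$. By Fatou's lemma,

$$\int Wh\le\liminf_{\varepsilon\to0}\int W_\varepsilon h=\liminf_{\varepsilon\to0}\int W_\varepsilon f=\int Wf.$$

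The last equality holds because Assumption C gives $\int_{|x|>A}W_\varepsilon f\le C\int_{|x|>A/2}Wf$ for large $A$ and $\varepsilon\le1/2$.

Thus $\int qh\ge\int qf$. By Gibbs' inequality and (15),

$$-\int h\log h\le-\int qh\le-\int qf\le-\int qe^q,$$

with equality throughout only if $h=e^q$. This proves (ii). □

## 4. EXAMPLES

For the following laws $\log f$ is not entire. By Theorem 7, a nonrandom even $m=o(n)$ gives a consistent estimator exactly when $m/a_n\to\infty$.

| Distribution | Order of $a_n$ |
|---|---|
| Student $t$ with $\alpha$ degrees of freedom | $n^{1/(1+\alpha)}$ |
| Pareto with index $\alpha$ | $n^{1/(1+2\alpha)}$ |
| Lognormal with $\operatorname{Var}(\log X)=\sigma^2$ | $\exp\big(\sigma\sqrt{(\log n)/2}\big)$ |
| Weibull with shape $b<1/2$ | $(\log n)^{1/(2b)}$ |

For standard Cauchy data, (11) reduces to $\tau=\lim m^2/(4n)$. When this limit is finite and positive, the sample moments recover the characteristic function on $[-\tau,\tau]$, although not even the mean exists.

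The $t$ distribution with three degrees of freedom is a common model for returns. If $m=o(n^{1/4})$, the estimator converges to the normal density with mean zero and variance three. The sample skewness, kurtosis and higher moments are matched exactly for each $n$, yet they leave no trace in the limit. If $m^4/n\to\theta\in(0,\infty)$, the limit is given by (14) with $\tau=\frac34\big(\theta/(6\sqrt3)\big)^{1/3}$.

The tails need not be known. Let $\hat m$ be the smallest even $m\le n$ for which $\Lambda(\mathrm i)\le m/n$, and put $\hat m=2$ if there is none. For any small $\varepsilon>0$, the bound (10) with a large fixed $r$ shows that $\Lambda(\mathrm i)\xrightarrow{p}0$ when $m\sim\varepsilon n$. Hence $\hat m/n\xrightarrow{p}0$, and $\Lambda(\mathrm i)\xrightarrow{p}0$ at $\hat m$. By Theorem 5, this rule is consistent for every density satisfying Assumption A.

The nonrandom choice $m\sim n/\log n$ is consistent for the same class. Indeed, the logarithmic moment gives $nP\{|x|>\sqrt n\}=o(n/\log n)$, so (10) applies with $r=\sqrt n$.

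## 5. CONCLUSION

Under Assumption A, with $m=o(n)$ and $\log f$ not entire, one computable statistic decides whether the maxent density of a sample is consistent. For heavy tails it is not enough that the number of moments diverges. When $f(x)\sim c_0|x|^{-1-\alpha}$, that number must outgrow $n^{1/(1+\alpha)}$, and at this order the estimator solves a maxent problem for the characteristic function.

These results concern the exact solution of (1) for independent data, and they give no rates. Dependent data, tails with unequal indices, and the behavior below the threshold when $\alpha\le2$ remain to be studied.

## REFERENCES

Akhiezer, N. I. (1965). The Classical Moment Problem and Some Related Questions in Analysis, Oliver and Boyd.

Barron, A. R., and C.-H. Sheu (1991). Approximation of density functions by sequences of exponential families, Annals of Statistics 19, 1347–1369.

Boas, R. P. (1954). Entire Functions, Academic Press.

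Borwein, J. M., and A. S. Lewis (1991). Convergence of best entropy estimates, SIAM Journal on Optimization 1, 191–205.

Buyarov, V. S., and E. A. Rakhmanov (1999). Families of equilibrium measures in an external field on the real axis, Sbornik: Mathematics 190, 791–802.

Cont, R. (2001). Empirical properties of asset returns: Stylized facts and statistical issues, Quantitative Finance 1, 223–236.

Crain, B. R. (1974). Estimation of distributions using orthogonal expansions, Annals of Statistics 2, 454–463.

Devroye, L., and G. Lugosi (2001). Combinatorial Methods in Density Estimation, Springer.

Frontini, M., and A. Tagliani (1997). Entropy-convergence in Stieltjes and Hamburger moment problem, Applied Mathematics and Computation 88, 39–51.

Garnett, J. B. (1981). Bounded Analytic Functions, Academic Press.

Junk, M. (2000). Maximum entropy for reduced moment problems, Mathematical Models and Methods in Applied Sciences 10, 1001–1025.

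Kim, J.-Y., and J. Lee (2012). A new method for estimating and simulating maximum entropy densities, Journal of Economic Theory and Econometrics 23, 261–277.

Lasserre, J. B., and E. Pauwels (2019). The empirical Christoffel function with applications in data analysis, Advances in Computational Mathematics 45, 1439–1468.

Levin, B. Ya. (1996). Lectures on Entire Functions, American Mathematical Society.

Novi Inverardi, P. L., and A. Tagliani (2024). Indeterminate Stieltjes moment problem: Entropy convergence, Symmetry 16, 313.

Ormoneit, D., and H. White (1999). An efficient algorithm to compute maximum entropy densities, Econometric Reviews 18, 127–140.

Rakhmanov, E. A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable, Sbornik: Mathematics 187, 1213–1228.

Simon, B. (2005). Orthogonal Polynomials on the Unit Circle, Part 1, American Mathematical Society.

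Widom, H. (1969). Extremal polynomials associated with a system of curves in the complex plane, Advances in Mathematics 3, 127–232.

Wu, X. (2003). Calculation of maximum entropy densities with application to income distribution, Journal of Econometrics 115, 347–354.

Zabolotnii, S. (2026). Matched generating elements in maximum entropy density reconstruction, arXiv:2606.15360.

Zellner, A., and R. A. Highfield (1988). Calculation of maximum entropy distributions and approximation of marginal posterior distributions, Journal of Econometrics 37, 195–209.
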